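# Undoing Belief Changes in Either Order

Claude

*Autonomous unpublished manuscript*

## Abstract

Hunter's reversibility condition lets an agent undo two belief changes by undoing the later one first. We ask what follows if she can also undo the earlier one first. Assume that a change preserves the ranking on each side of its proposition, that any two worlds on opposite sides can be tied, and that an Archimedean condition holds. With six or more worlds, every belief state then determines real-valued ranks, unique up to a unit, and every change is a Spohn conditionalization of those ranks. With four worlds this is false. Without the new way of undoing, it is false on every finite set of four or more worlds. The case of five worlds is left open.

## 1 INTRODUCTION

Hunter (1991) shows that an agent whose state is a ranked preferential model (RPM), and whose attitudes are belief, disbelief and suspension of judgment, cannot both obey two axioms of iterated revision and reverse every change. The numerical system of Spohn (1988) can do both. Hunter takes this as evidence that strengths of belief are needed, and he asks for a representation theorem for Spohn's system.

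Later work has pursued the two themes separately. Benferhat, Dubois, Lagrue, and Papini (2002) make revision reversible by encoding the history of observations. Booth and Chandler (2018) derive from revision postulates a structure richer than an RPM but still ordinal. The closest result to ours is that of Hild and Spohn (2008), who measure ranks on a ratio scale through iterated contraction. They postulate laws equating the outcomes of specified sequences of contractions, and require the rank differences within a state to be Archimedean and sufficiently rich.

Here we connect the two themes. Suppose an agent hears two witnesses, and both are later discredited. Hunter's condition returns her to her original state if the second witness is dealt with first. What if she must be able to deal with them in the order in which they spoke?

We show that this demand, with the background conditions of Section 2, forces Spohn's arithmetic on any fixed set of at least six worlds. States may contain arbitrary memory, and attitudes need have no structure. We assume no comparison of differences, no commutativity of inputs, and no symmetry between worlds. Unlike the result of Hild and Spohn, ours covers every attitude the agent can take, and any real ranking function on six worlds can be the one recovered.

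We first give the axioms and then their numerical semantics. Next we show that four worlds are too few and that six are enough. We close with the limits of the result.

## 2 BELIEF CHANGE AND THE ORDER OF UNDOING

Let $W$ be a finite or infinite set of worlds. A proposition is a subset of $W$, and it is *contingent* unless it is $\emptyset$ or $W$. An RPM is a well-ordered partition of $W$ into *levels*. We write $u<v$ if $u$ is more plausible than $v$, and $u\sim v$ if they are tied.

As in Darwiche and Pearl (1997), a state determines a ranking but may contain more. A *system* consists of a set of states, an RPM for each state, a set of attitudes, and a function $f$ taking a state $S$ and an input $\langle A,\alpha\rangle$ to a new state. We call the passage from $S$ to $f(S,\langle A,\alpha\rangle)$ a *move on* $A$. A proposition $A$ *splits* a set of worlds if the set meets both $A$ and $\neg A$.

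The first two axioms come from Hunter:

(P) If $A$ does not split $\{u,v\}$, a move on $A$ leaves the comparison of $u$ with $v$ unchanged.

(R) If a move on $A$ leads from $S$ to $T$, some move on $A$ leads from $T$ to $S$.

Hunter derives (P) from his axioms (B9) and (B10), now known as the first two Darwiche–Pearl postulates. We impose it for every attitude. The new axiom is first-in, first-out reversibility:

(F) If a move on $A$ followed by a move on $B$ leads from $S$ to $T$, then some move on $A$ followed by some move on $B$ leads from $T$ to $S$.

The undoing attitudes may depend on everything that has happened. Axiom (F) does not say that two given inputs commute.

Next we need an adequate stock of attitudes:

(T) If $A$ splits $\{u,v\}$, then from every state some move on $A$ leads to a state in which $u\sim v$.

Thus the agent can come to suspend judgment on $A$ under the supposition "$u$ or $v$." This strengthens what Liberatore (2025) calls the equating ability. Finally, no difference in plausibility should be infinitely greater than another:

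(Ar) For no four distinct worlds $w,x,y,z$ is there an infinite sequence of moves, with $x<y<z$ throughout, that alternates between moves on $\{w\}$ leaving $w\sim y$ and moves on $\{w,z\}$ leaving $w\sim x$.

Each round promotes $z$ by the distance from $y$ to $x$, and (Ar) says that $z$ eventually catches up with $y$. Axioms (T) and (Ar) adapt the solvability and Archimedean conditions of measurement theory (Krantz, Luce, Suppes, and Tversky, 1971).

Reversing the two moves supplied by (F) shows that a move on $A$ followed by a move on $B$ can be *exchanged* for a move on $B$ followed by a move on $A$, with the same first and last states. This has a consequence that we use constantly. Sequences of moves may always be empty.

(L1) Let $\mathcal F,\mathcal G$ be families of propositions. Suppose $T$ is reached from $S$ by moves on members of $\mathcal F$, and $S'$ is reached from $S$ by moves on members of $\mathcal G$. Then some $T'$ is reached both from $S'$ by moves on members of $\mathcal F$ and from $T$ by moves on members of $\mathcal G$.

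To see this, go from $S'$ through $S$ to $T$, and exchange moves until those from $\mathcal F$ come first. Let $T'$ be the state they reach, and reverse the remaining moves.

Exchange also shows that (T) asks little beyond ordinary suspension of judgment. Suppose the agent can accept $\{u,v\}$ so firmly that no third world is more plausible than either. If she does so and then suspends judgment on $A$, she ties $u$ with $v$. Exchanging these two moves gives the move required by (T).

## 3 NUMERICAL SEMANTICS FOR BELIEF CHANGE

A *ranking function* is a map $\kappa:W\to[0,\infty)$ whose range is well-ordered and contains $0$. Let $1_A$ be the indicator function of $A$. A Spohn conditionalization on $A$ replaces $\kappa$ by $\kappa+c1_A$ and subtracts the minimum, where $c$ is chosen to give $A$ the desired strength of belief or disbelief. With integer ranks and strengths, or with real ones, this system satisfies (P), (R) and (T). It satisfies (F) because shifts can be subtracted in any order.

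Write $\kappa\cong\kappa'$ if $\kappa'=\lambda\kappa+d$ for constants $\lambda>0$ and $d$. A *representation* of a system assigns to each state $S$ a ranking function $\kappa_S$ inducing its RPM, so that whenever a move on $A$ leads from $S$ to $T$,

$$\kappa_T\cong\kappa_S+c1_A\quad\text{for some real }c.$$

Along any sequence of inputs we can absorb the factors $\lambda$ into the choice of units, and the sequence becomes a sequence of Spohn conditionalizations.

Ranks can be read off from behavior by the following operation. Let $x,y,z$ be distinct. To *slide $z$ from $y$ to $x$*, choose a fourth world $w$ as helper, and then:

1. Make $w\sim y$ by moves on $\{w\}$.
2. Make $w\sim x$ by moves that split neither $\{x,y\}$ nor $\{w,z\}$.

By (T) this is always possible, with one move on $\{w\}$ and one on $\{w,z\}$. In a representation, the effect on $x,y,z$ is, up to $\cong$, to add $\kappa(x)-\kappa(y)$ to $\kappa(z)$. In particular, each round in (Ar) lowers $(\kappa(z)-\kappa(y))/(\kappa(y)-\kappa(x))$ by one. So every system with a representation satisfies (Ar).

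Now let $o,a,b$ be distinct, with $o<a$ and $o<b$. The *Euclidean procedure* for $(o;a,b)$ repeats the following step:

- If $a\sim b$, stop.
- If $b<a$, slide $a$ from $b$ to $o$.
- If $a<b$, slide $b$ from $a$ to $o$.

By (P), the relations $o<a$ and $o<b$ hold again after each slide. The *record* of a run is its sequence of comparisons between $a$ and $b$. In a representation, a run performs Euclid's subtractive algorithm on $\kappa(a)-\kappa(o)$ and $\kappa(b)-\kappa(o)$, so its record determines their ratio. The same run serves for every representation. Taking $o$ in the first level gives:

(U) If $|W|\ge4$ and (T) holds, any two representations assign proportional functions to each state.

## 4 REVERSIBILITY IN EITHER ORDER AND NUMERICAL STRENGTHS

We can now state the results.

**Theorem 1.** *Let $|W|\ge6$. A system satisfying (P), (R), (F) and (T) has a representation if and only if it satisfies (Ar). In that case each $\kappa_S$ is unique up to a positive factor. Moreover, for every $S$, every $A$ and every integer combination $c$ of values of $\kappa_S$, some sequence of moves on $A$ leads from $S$ to a state $T$ with $\kappa_T\cong\kappa_S+c1_A$.*

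**Theorem 2.** *Let $|W|\ge6$. A system satisfying (P), (R), (F) and (T), in which some RPM has more than one level, has infinitely many states.*

**Theorem 3.** *On four worlds there is a system with 147 states that realizes every RPM and satisfies (P), (R), (F) and (T). On four worlds there is also a system that satisfies all five axioms and has no representation. On every finite $W$ with $|W|\ge4$ there is a system that satisfies (P), (R), (T) and (Ar) and has no representation.*

### 4.1 FOUR WORLDS

We begin with Theorem 3. To specify a system it suffices to give a relation of *$A$-equivalence* on states for each $A$. Take the states themselves as attitudes, and let $f(S,\langle A,T\rangle)$ be $T$ if $S$ and $T$ are $A$-equivalent, and $S$ otherwise. Then (R) holds. For noncontingent $A$ we use equality, and $A$ and $\neg A$ will have the same relation. So (F) needs checking only for contingent $A,B$ with $B\ne A,\neg A$.

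Let $W=\{1,2,3,4\}$. Consider, up to sign, the six linear forms $\kappa(i)-\kappa(j)$ and the three forms $\kappa(i)+\kappa(j)-\kappa(k)-\kappa(l)$, with distinct indices. For $A,B$ as above, $1_A$, $1_B$ and the constants span the kernel of one of these nine forms, which we call $g_{AB}$. It is a four-term form if $|A|=|B|=2$, and a two-term form otherwise.

The states of the first system are the sign patterns that real functions on $W$ give to the nine forms. The two-term forms supply the RPM. Two states are $A$-equivalent if they agree on every form that vanishes on $1_A$. Axiom (P) is immediate, and (T) follows by adding a multiple of $1_A$ to a representative.

For (F), a move on $A$ and a move on $B$ both preserve the sign of $g_{AB}$. Conversely, two states agreeing on this sign have representatives with the same value of $g_{AB}$, by rescaling. These differ by $c1_A+c'1_B$ and a constant. Hence either state can be reached from the other by a move on $A$ followed by a move on $B$.

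To count the states, use the three four-term forms as coordinates modulo constants. The two-term forms are their half-sums and half-differences. A state therefore consists of the signs of the coordinates and a ranking of their nonzero absolute values. There are $1+3\cdot2+3\cdot4\cdot3+8\cdot13=147$ states.

The *ordinary* states of the second system are the $\cong$-classes of real functions on $W$. Two are $A$-equivalent if they have representatives differing by a multiple of $1_A$. Let

$$\kappa=(0,1,3,7),\qquad \kappa'=(0,1,3,8).$$

These have the same nine signs. Add one state $*$ with those signs. Put it in the $A$-class of $\kappa'$ when $A$ is $\{1\}$ or its complement, and in the $A$-class of $\kappa$ for every other contingent $A$.

Axioms (P) and (T) hold as before. So does (F), since in the preceding argument we may replace $*$ by an ordinary member of its $A$-class or $B$-class, as needed. A sequence violating (Ar) would have a tie in every state after the first. It would thus stay among the ordinary states, which have a representation. Hence (Ar) holds.

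Suppose the whole system had a representation. By (U), applied to the ordinary states, it would give them their own functions up to $\cong$. Moves on $\{3\}$ and on $\{4\}$ lead from $*$ to $\kappa$, so $\kappa_*\cong\kappa$ both on $W\setminus\{3\}$ and on $W\setminus\{4\}$. Both sets contain the untied worlds 1 and 2, so $\kappa_*\cong\kappa$. But a move on $\{1\}$ leads from $*$ to $\kappa'$. This gives $(1,3,7)\cong(1,3,8)$, which is false.

For larger finite $W$, give the further worlds the ranks $9,10,\dots$ in both $\kappa$ and $\kappa'$. Everything about the second system except the verification of (F) goes through. This proves Theorem 3.

### 4.2 THE OUTCOME OF A SLIDE

From now on assume $|W|\ge6$, (P), (R), (F) and (T). A slide can be carried out in many ways, ending in different states. We must show that no further slides among the same three worlds can reveal the difference.

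Write $S\approx_YS'$ if $S'$ is reached from $S$ by moves that do not split $Y$. Write $S\approx_{Y|Z}S'$ if the moves split neither $Y$ nor $Z$. For disjoint $Y,Z$ with $u\in Y$ and $v\in Z$, say that $S,S'$ are *pinned over $Y|Z$ by $u,v$* if $S\approx_{Y|Z}S'$ and $u\sim v$ in both states.

Pinned states can imitate each other. Suppose $T$ is reached from $S$ by moves on a proposition $B$ that does not split $\{u,v\}$. Then (L1) gives a *companion* $T'$, reached from $S'$ by moves on $B$, such that $T,T'$ are pinned in the same way.

(L2) States pinned over $Y|Z$ rank $Y\cup Z$ alike.

By (P), only the comparison of some $y\in Y$ with some $z\in Z$ is in question. If $y=u$ or $z=v$, the tie reduces it to a comparison within one block. Otherwise make $u\sim y$ by a move on $\{u,v\}$ from $S$ to $T$, and take a companion $T'$. In both $T$ and $T'$ we have $y\sim u\sim v$, and the two states agree on $v,z$. So they agree on $y,z$. Moves on $\{u,v\}$ do not affect that comparison, so $S$ and $S'$ agree on it too.

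Fix a set $t=\{x,y,z\}$ of three worlds. Call a function $\varphi$ on states *stable* if $\varphi(S)=\varphi(S')$ in each of two cases:

(i) $S\approx_tS'$.

(ii) $S,S'$ are pinned over $Y|Z$ by $u,v$, where $u\in t$, $v\notin t$ and $Y\cup Z=t\cup\{v\}$.

By (P) and (L2), the ranking of $t$ is stable.

(L3) If $\varphi$ is stable, it takes a single value $\varphi'(S)$ on all results of sliding $z$ from $y$ to $x$ starting at $S$. The function $\varphi'$ is stable.

The argument has five steps.

*Step 1: $\varphi'$ is well defined.* For $w\notin t$ put $\psi_w(S)=\varphi(T)$, where $T\approx_{\{x,y\}|\{w,z\}}S$ and $w\sim x$ in $T$. By (ii) the choice of $T$ does not matter. Hence $\psi_w$ is unchanged by moves that split neither $\{x,y\}$ nor $\{w,z\}$. Also, $\psi_w(S)=\psi_{w'}(S)$ whenever $w\sim w'$ in $S$, because one move on $\{x,y\}$ serves for both.

Let $T$ be reached from $S$ by moves on $\{w\}$ making $w\sim y$. Let $T'$ be obtained likewise with a different helper $w'$. Completing the square by (L1) gives a state $V$ with $w\sim y\sim w'$, and

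$$\psi_w(T)=\psi_w(V)=\psi_{w'}(V)=\psi_{w'}(T').$$

So slides with different helpers give the same value. Two slides with the same helper can each be compared with a slide using another.

*Step 2: if $S\approx_{t\cup\{w\}}S'$ for some $w\notin t$, then $\varphi'(S)=\varphi'(S')$.* Make $w\sim y$ by a move on $\{w\}$ from $S$ to $T$. By (L1), moves on $\{w\}$ lead from $S'$ to some $T'\approx_{t\cup\{w\}}T$. Then $w\sim y$ in $T'$, and $\psi_w(T)=\psi_w(T')$.

*Step 3: (ii) holds for $\varphi'$ if the blocks include a fifth world.* Suppose $S,S'$ are pinned over $Y|Z$ by $u\in t$ and $v\notin t$, where $Y\cup Z=t\cup\{v,w\}$ has five members. Perform the slide from $S$ with helper $w$. Move first on $\{w\}$, and then on $\{w,z\}$ if $u\ne z$, or on $\{w,z,v\}$ if $u=z$. Neither move splits $\{u,v\}$, so we can take companions at each stage. By (L2) the companions have the required ties, and so they constitute a slide from $S'$. The two final states are pinned over $Y|Z$, and remain pinned when $w$ is dropped from its block. By (ii), $\varphi$ agrees on them.

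*Step 4: (ii) holds for $\varphi'$.* Fix $Y,Z,u,v$ as in (ii). A *divider* is a proposition that contains one of $Y,Z$ and is disjoint from the other. Given a state $S$ and a divider $A$, let $S_A$ be any state with $u\sim v$ reached from $S$ by moves on $A$.

Suppose two dividers $A,B$ put some world outside $t\cup\{v\}$ with the same block. Then Step 3 gives $\varphi'(S_A)=\varphi'(S_B)$. Since $|W|\ge6$, there are two such outside worlds. For arbitrary dividers $A,B$ we can therefore find a third divider that places the first of these worlds as $A$ does and the second as $B$ does. It follows that $\chi(S)=\varphi'(S_A)$ is independent of all choices.

A move on a divider leaves $\chi$ unchanged, since we may compute $\chi$ with that divider. A move that does not split $t\cup\{v\}$ leaves $\chi$ unchanged by (L1) and Step 2. Every move splitting neither $Y$ nor $Z$ is of one of these two kinds. Finally, $\chi(S)=\varphi'(S)$ when $u\sim v$ in $S$. This proves (ii).

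*Step 5: (i) holds for $\varphi'$.* Let $S\approx_tS'$ and $w\notin t$. Make $w\sim y$ in each state by a move on $\{w\}$, reaching $T$ and $T'$. By Step 1, $\varphi'(S)=\varphi'(T)$ and $\varphi'(S')=\varphi'(T')$. The states $T,T'$ are pinned over $t|\{w\}$ by $y,w$, so Step 4 applies. This proves (L3).

By induction, the ranking of $t$ after any prescribed sequence of slides within $t$ is a stable function of the initial state. In particular, *the record of the Euclidean procedure is a stable function of the state*.

Theorem 2 follows. Take a state with $o<b$ and tie a third world $a$ to $b$ by a move on $\{a\}$, obtaining $S_0$. Obtain $S_{k+1}$ from $S_k$ by sliding $a$ from $o$ to $b$. By (P), $o<b<a$ in $S_{k+1}$. Reversing the second stage of this slide is a slide of $a$ from $b$ to $o$, and it ends in a state $\approx_{\{o,a,b\}}S_k$. So the record at $S_k$ consists of $k$ entries $b<a$ followed by a tie. The states $S_k$ are therefore all different.

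### 4.3 RATIOS OF GAPS

Now assume (Ar) as well. Since slides may be performed in the manner described in (Ar), no record ends by repeating one comparison forever. The lengths of its blocks of equal comparisons are thus the terms of a finite or infinite continued fraction. Its value is a number $e_S(o;a,b)\in(0,\infty)$ satisfying

$$e=1\ \text{ if }a\sim b,\qquad e=1+e'\ \text{ if }b<a,\qquad 1/e=1+1/e'\ \text{ if }a<b,$$

where $e'$ is the value after the first slide. This number is stable, and $e_S(o;b,a)=1/e_S(o;a,b)$.

The number is also unchanged when one of the three worlds is replaced by a fourth world tied with it. For we can run the procedure with a fifth world as helper, keeping the two tied worlds on the same side of every move, and this is a run for both triples.

A *gap* is a pair $(a,b)$ with $a<b$.

(L4) Each state assigns a ratio $\rho_S(I,J)\in(0,\infty)$ to any two gaps, such that:

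- (a) It depends only on the levels of the endpoints, and $\rho_S(J,I)=1/\rho_S(I,J)$.
- (b) It is unchanged by moves that split neither $I$ nor $J$.
- (c) Any three worlds can be given real coordinates, ordered as in $S$, so that ratios of gaps among them are ratios of coordinate differences.

To three levels $a<b<c$ give the coordinates $0$, $1$ and $e_S(a;c,b)$. This defines $\rho$ when the endpoints of $I$ and $J$ occupy three levels. If they occupy two, put $\rho=1$. This secures (c).

For gaps $I=(a,b)$ and $J=(c,d)$ with no world in common, put

$$\sigma_S(I,J)=e_T(a;b,d),\qquad\text{where }T\approx_{I|J}S\text{ and }a\sim c\text{ in }T.$$

By (ii) this is well defined, and so it is unchanged by moves splitting neither gap. Replacing $a$ by $c$ shows that $\sigma_S(J,I)=1/\sigma_S(I,J)$. An endpoint may be replaced by a tied world outside both gaps, since the move to $T$ can keep the two together. When the endpoints occupy four levels, put $\rho=\sigma$. This secures (a).

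If $I$ and $J$ share a world, (b) follows from (i). For disjoint gaps it suffices to show that $\sigma=\rho$ even when a level is shared. If $a\sim c$, this is immediate. If $b\sim c$, the passage from $S$ to $T$ is a slide of $d$ from $b$ to $a$ with helper $c$, so

$$\sigma_S(J,I)=e_T(a;d,b)=e_S(a;d,b)-1=\rho_S(J,I).$$

The case $d\sim a$ is symmetric. Call these two the *consecutive* cases.

There remains $b\sim d$, where by symmetry we may take $a<c$. Choose two further worlds $c',d'$, and make $c'\sim c$ and $d'\sim d$ by moves on $\{c'\}$ and $\{d'\}$. This changes neither $\sigma(I,J)$ nor $\rho(I,J)$, so we still call the state $S$. Put $K=(c',d')$.

From $S$, a move on $\{c,d,c',d'\}$ leads to a state $T$ with $a\sim c$. A move on $\{a,c\}$ leads from $S$ to a state $S'$ with $c\sim d$. Complete the square with $T'$ by (L1). Then $c\sim b$ in $S'$ and $a\sim d$ in $T'$. Hence each pair below is a gap in the state indicated, and

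$$\begin{aligned}
\sigma_S((a,c),K)&=\sigma_{S'}((a,c),K)=\sigma_{S'}((a,b),K)\\
&=\sigma_{T'}((a,b),K)=\sigma_{T'}((d,b),K)=\sigma_T((d,b),K).
\end{aligned}$$

The first and last terms are consecutive cases. The first equals $\rho_S((a,c),(c,b))=\rho_S(I,J)-1$. The last equals $\rho_T((d,b),(a,d))=e_T(a;b,d)-1=\sigma_S(I,J)-1$. This proves (L4).

### 4.4 A COMMON SCALE

Each pair of gaps has so far been measured separately. We next show that these measurements fit together.

(L5) For any three gaps, $\rho_S(I,J)\,\rho_S(J,K)\,\rho_S(K,I)=1$.

Any two ordered pairs of worlds $I,J$ have signed lengths $\ell_I,\ell_J$, determined by $\rho_S$ up to a common positive factor. Here a tied pair has length zero and a reversed gap has negative length. A *weighted pair* is an ordered pair with a nonnegative integer weight, where length and weight are not both zero. Define

$$(I,p)\succeq(J,q)\quad\text{iff}\quad q\ell_I\ge p\ell_J.$$

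A *cycle* consists of three pairs of positive weight, each $\succeq$ the next in circular order, with at least one comparison strict. A pair of weight zero is strictly above all pairs of positive weight or strictly below them all. So $\succeq$ is a total preorder on any set that contains no cycle and at most one pair of weight zero.

Suppose (L5) fails. Interchanging two gaps if necessary, we may assume that the product exceeds 1. Choose positive integers with $p/q$ slightly below $\rho(I,J)$ and $q/r$ slightly below $\rho(J,K)$. Then $r/p<\rho(K,I)$, and we have a cycle. Among all cycles in all states, choose one whose largest weight is least.

Its three lengths have the same nonzero sign. Reversing all three pairs if necessary, we may suppose that they are gaps. We may also suppose that they are disjoint. For if two share a world, some world is unused, and we can tie it to the shared world by a move on its singleton and substitute it in one gap. By (L4) no ratio changes. Moves on the second and third gaps now tie their first endpoints to that of the first gap. So we may write the members of the cycle as

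$$X_i=((o,a_i),p_i),\qquad i=1,2,3,\qquad p_1\ge p_2\ge p_3>0.$$

Assume $X_1\succeq X_2\succeq X_3\succeq X_1$. For the opposite orientation, reverse every $\succeq$ in what follows.

The weights are not all equal, since the comparisons would then be given by the ranking of $a_1,a_2,a_3$. Nor can we have both $p_i=p_j$ and $a_i\sim a_j$ for $i\neq j$, since $X_i$ and $X_j$ would be interchangeable and there would be no cycle. Thus for $i<j$ we have weighted pairs

$$X_{ij}=((a_j,a_i),\,p_i-p_j),$$

at most one of which has weight zero. Apply (c) to $o,a_i,a_j$, writing $\ell_i$ for the length of $(o,a_i)$. The identity

$$p_j(\ell_i-\ell_j)-(p_i-p_j)\ell_j=p_j\ell_i-p_i\ell_j$$

shows that $X_{ij}$ compares with $X_j$ exactly as $X_i$ does. Therefore

$$X_{12}\succeq X_2\succeq X_3,\qquad X_{23}\succeq X_3,\qquad X_3\succeq X_{13},$$

and strictness is inherited from the cycle.

The set $\{X_{12},X_2,X_3\}$ contains no cycle, because either all its weights are below $p_1$ or $X_{12}$ has weight zero. The set $\{X_{12},X_{23},X_{13},X_3\}$ contains none, because all its weights are below $p_1$. Transitivity on these two sets gives

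$$X_{12}\succeq X_{13}\quad\text{and}\quad X_{23}\succeq X_{13},$$

with at least one comparison strict. But by (c) for $a_1,a_2,a_3$, the lengths of $X_{12}$ and $X_{23}$ sum to that of $X_{13}$, and so do their weights. Adding the two defining inequalities gives $0>0$. This proves (L5).

### 4.5 RECOVERING THE RANKS

We can now prove Theorem 1. Section 3 established uniqueness and the necessity of (Ar).

If $S$ has only one level, put $\kappa_S=0$. Otherwise fix a gap $I_0$ and put $\ell_S(I)=\rho_S(I,I_0)$. By (L5), $\rho_S(I,J)=\ell_S(I)/\ell_S(J)$. Choose $o$ in the first level. Put $\kappa_S=0$ on that level, and $\kappa_S(a)=\ell_S((o,a))$ elsewhere. By (a) and (c), every gap satisfies

$$\kappa_S(b)-\kappa_S(a)=\ell_S((a,b))>0.$$

So $\kappa_S$ induces the RPM of $S$.

Let a move on $A$ lead from $S$ to $T$. By (P), the two states have the same ties and gaps within $A$ and within $\neg A$. By (b), any two of these gaps have the same ratio in both states, even if one lies in $A$ and the other in $\neg A$. So there is one $\lambda>0$ with $\ell_T=\lambda\ell_S$ on all of them. Then $\kappa_T-\lambda\kappa_S$ is constant on $A$ and constant on $\neg A$. We have a representation.

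It remains to show that the stated shifts are available. We may take $A$ contingent, with $u\in A$ and $v\notin A$. Suppose first that there is a gap $(x,y)$ that $A$ does not split. Let $s$ be an integer multiple of either $\kappa_S(u)-\kappa_S(v)$ or $\kappa_S(y)-\kappa_S(x)$. Choose distinct $z,w$ outside $\{u,v,x,y\}$, and put $M=W\setminus\{z,w\}$.

Moves on $\{z\}$, $\{w\}$ and $\{z,w\}$ do not split $M$, so we can choose units and origins that keep the ranks on $M$ fixed. By a tie and repeated slides using these moves, place $z$ at $\kappa_S(u)+s$ if $z\notin A$, or at $\kappa_S(v)-s$ if $z\in A$. Then move on $A$ to tie $z$ with $u$ or with $v$, respectively. On $M$, the result is $\cong\kappa_S+s1_A$.

Exchange this last move to the front. We obtain a move on $A$ from $S$ to some $T$, followed by moves that do not split $M$. Hence $\kappa_T\cong\kappa_S+s1_A$ on $M$. We already know that $\kappa_T\cong\kappa_S+s'1_A$ on $W$ for some $s'$, and $s'=s$ because $M$ contains $x,y,u,v$.

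An arbitrary integer combination $c$ of ranks is a multiple of $\kappa_S(u)-\kappa_S(v)$ plus differences within $A$ or within $\neg A$. Perform the former shift first. Then perform the others one at a time, noting that shifts on $A$ leave those differences unchanged.

Finally, suppose $A$ splits every gap. Then $c$ is a multiple of $\kappa_S(u)-\kappa_S(v)$, and the comparison of $u$ with $v$ determines $\kappa_S+c1_A$ up to $\cong$. If $u\sim v$, then $c=0$. Otherwise the same construction, with $u,v$ fixing the unit during the slides, produces the required comparison. This completes the proof.

## 5 DISCUSSION

Hunter's conclusion that reversibility calls for numerical strengths depends on the order of undoing. On a finite set of at least six worlds, (R) and the background axioms do not force Spohn's ranks, but adding (F) does. Even without (Ar), no finite amount of memory can serve an agent who ever regards one world as more plausible than another and satisfies (P), (R), (F) and (T).

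For propositional languages the dividing line is sharp. The two atoms of Hunter's own example permit the systems of Theorem 3, while three atoms give Theorems 1 and 2. The role of the extra worlds recalls that of the third dimension in Desargues' theorem. Indeed, (L1) says that certain equivalence relations permute, and the connection between such relations and Desargues' theorem is due to Jónsson (1953). We have not settled the case of five worlds, where Step 4 of (L3) has only one outside world at its disposal.

Theorem 1 is a representation theorem of the kind Hunter requested, with two qualifications. It concerns real ranks, and does not cover Spohn's transfinite ones. It also leaves open which attitude produces which strength in a given state. No more could be expected on that point, since the axioms speak only of which changes an agent can make.
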